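\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pto}{\stackrel{\P}{\to}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{\bf A Short Consistency Proof for\\ Extremal Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

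\maketitle

\section*{Abstract}
Conditional quantiles beyond the range of the data can be estimated by fitting a generalized Pareto distribution to threshold exceedances, with weights supplied by a random forest. Gnecco, Terefe and Engelke introduced this method and proved that, for heavy-tailed responses, its likelihood equations have a consistent solution. We give a short and self-contained proof of their theorem under the same assumptions. One mean and variance computation shows that the weighted count of exceedances above any fixed multiple of the true threshold converges. Integrating this count gives locally uniform convergence of the rescaled likelihood, and Jensen's inequality locates the optimum of the limit. The argument also shows that the consistent solution is a local maximizer of the likelihood. Consistency of the penalized estimator and of the random forest Hill estimator follows in a few lines.

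\medskip
\noindent{\it Keywords:} consistency; generalized Pareto distribution; local likelihood; random forests; tail empirical function.

\section{Introduction}

Risk assessment often requires quantiles of a response $Y\in\R$, given predictors $X\in\R^p$, at levels where hardly any data are available. Extreme value theory provides a model for extrapolation to such levels, the generalized Pareto distribution (GPD), and random forests provide a way of selecting the observations that are relevant at a predictor value $x$ \citep{mein2006,athey2019}. The extremal random forest (ERF) of \citet{gnecco2024} combines the two in a weighted GPD likelihood. Their main theorem states that, for heavy tails, the likelihood equations have a consistent solution with probability tending to one.

A proof of this theorem faces two challenges. The first is that the negative log-likelihood is not convex. \citet{gnecco2024} follow \citet{zhou2009}: they reduce the likelihood equations to one scalar equation and trap a root between two random perturbations of an approximate solution. This requires the limits of three different weighted sums. The second challenge is that the exceedances are only approximately generalized Pareto, come from predictor values other than $x$, and are measured from an estimated threshold. These errors are controlled separately for each sum, and the complete argument takes three propositions and eighteen lemmas. We are not aware of another proof.

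For the first challenge, there is the classical method of \citet{wald1949}, which compares values of the likelihood and needs no convexity. \citet{dombry2015} applies it to rescaled block maxima, and \citet{vidagbandji2026} adapt his proof to block maxima with forest weights, assuming equicontinuity and moment conditions on the log-likelihood. The first preprint on ERF \citep{gnecco2022} also optimizes over a compact set, but takes the threshold as known and the exceedances as exactly generalized Pareto. \citet{dombry2023} study the rescaled GPD likelihood without weights under a second order condition. None of these results covers the theorem considered here.

Regarding the second challenge, it is known that consistency of tail estimators can be deduced from convergence of the tail empirical measure; see \citet{resnick1998} for the Hill estimator and \citet{martig2015} for likelihood moment estimators. This approach suits forests well, because a forest average of indicators has an easily computed mean and an easily bounded variance \citep{wager2018}. For elementary consistency proofs for honest forests in mean regression, see also \citet{bladt2026}.

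In this paper, we combine these ideas. The main simplification is to divide each response by the true threshold \emph{at its own predictor value} and to count, with the forest weights, how often the ratio exceeds a level $z$. This count is the only statistic whose variance is needed. The logarithmic term of the likelihood is an integral of it, up to an error that one pointwise inequality controls for all parameter values at once. The resulting proof has one proposition and two lemmas. It is given in full in Appendix~\ref{app:proofs} and does not invoke any result of the papers above.

\section{Background}

\subsection{Extreme Value Theory}

Suitably scaled exceedances over a high threshold are approximately GPD whenever the underlying distribution is in the domain of attraction of an extreme value distribution \citep{balkema1974,pickands1975}. We only need the heavy-tailed case. For $\theta=(\sigma,\xi)\in(0,\infty)^2$, the GPD has survival function $(1+\xi z/\sigma)^{-1/\xi}$ and density $\exp\{-\ell_\theta(z)\}$, where
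\begin{equation*}
  \ell_\theta(z)=\log\sigma+\Big(1+\frac1\xi\Big)\log\Big(1+\frac{\xi}{\sigma}z\Big),\qquad z>0.
\end{equation*}
Different parameters give different distributions, since the density at zero determines $\sigma$ and the tail exponent determines $\xi$.

\subsection{Generalized Random Forests}\label{sec:forest}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d.\ sample from the law of $(X,Y)$, where $X$ takes values in a compact set $\XX\subset\R^p$. The point $x\in\XX$ is fixed throughout, and $y$ denotes a generic point of $\XX$.

The theory of \citet[Appendix~A.1]{gnecco2024} concerns the honest forests of \citet{athey2019}, of which we use the following properties. There is one tree for each subset $b\subset\{1,\dots,n\}$ of size $s$. All trees are grown by the same rule, each from the observations in its subset and its own independent randomization. The subset is divided, independently of the data, into two parts $\mathcal I_b$ and $\mathcal J_b$. The leaves are formed without using the responses in $\mathcal I_b$, and each leaf contains some $X_i$ with $i\in\mathcal I_b$. If $\mathcal L_b$ is the leaf containing $x$, the weights of the tree and of the forest are
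\begin{equation*}
  w_{i,b}=\frac{\1\{i\in\mathcal I_b,\ X_i\in\mathcal L_b\}}{\#\{j\in\mathcal I_b: X_j\in\mathcal L_b\}},
  \qquad
  w_i=\binom ns^{-1}\sum_b w_{i,b}.
\end{equation*}
Both sets of weights are non-negative and sum to one over $i$.

\section{Extremal Random Forest}

\subsection{The Estimator}

Let $F_y$ and $Q_y$ be the distribution and quantile functions of $Y$ given $X=y$. For an intermediate level $\tau_n=1-k/n$, write $q_n(y)=Q_y(\tau_n)$, and let $\hat q_n(y)$ be an estimator of this threshold. ERF fits a GPD to the exceedances $Z_i=(Y_i-\hat q_n(X_i))_+$ through the weighted negative log-likelihood
\begin{equation*}
  L_n(\theta)=\sum_{i=1}^n w_i\1\{Z_i>0\}\,\ell_\theta(Z_i).
\end{equation*}
Define the normalized total weight of the exceedances and, when it is positive, their relative weights by
\begin{equation}\label{eq:N}
  N_n=\frac nk\sum_{i=1}^n w_i\1\{Z_i>0\},\qquad
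  \tilde w_i=\frac nk\,\frac{w_i\1\{Z_i>0\}}{N_n}.
\end{equation}
The first order conditions for $L_n$ are then
\begin{equation}\label{eq:foc}
  \sum_{i=1}^n\tilde w_i\log\Big(1+\frac\xi\sigma Z_i\Big)=\xi,
  \qquad
  \sum_{i=1}^n\frac{\tilde w_i}{1+\xi Z_i/\sigma}=\frac1{1+\xi}.
\end{equation}

\subsection{Consistency}

We work under the four assumptions of \citet{gnecco2024}, numbered as in their paper. The first two concern the response and the threshold.

\begin{assumption}[Domain of attraction]\label{ass:doa}
  Each $F_y$, $y\in\XX$, is continuous, strictly increasing, and in the domain of attraction of an extreme value distribution with shape $\xi(y)$.
\end{assumption}

\begin{assumption}[Uniform consistency of the threshold]\label{ass:threshold}
  As $n\to\infty$,
  \[
    \eta_n:=\sup_{y\in\XX}\big|\hat q_n(y)/q_n(y)-1\big|\pto0.
  \]
\end{assumption}

In the original paper this condition is printed as $\sup_y|\hat q_n(y)/q_n(y)|\pto1$. The two-sided form above is the one described in their text and used in their proof. The threshold may be fitted on the same sample as the forest.

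The third assumption is stated in terms of the normalized Karamata representations
\begin{align}
  1-F_y(u)&=\tilde c(y)\,u^{-1/\xi(y)}\exp\int_1^u\frac{\tilde\alpha_y(v)}{v}\dd v,\label{eq:rep-F}\\
  Q_y(1-1/u)&=c(y)\,u^{\xi(y)}\exp\int_1^u\frac{\alpha_y(v)}{v}\dd v,\label{eq:rep-Q}
\end{align}
for $u>1$, where $c(y),\tilde c(y)>0$ and $\alpha_y(v),\tilde\alpha_y(v)\to0$ as $v\to\infty$.

\begin{assumption}[Lipschitz conditions]\label{ass:lipschitz}
  The density of $X$ is bounded above and below by positive constants on $\XX$. The function $\xi(\cdot)$ is positive, and \eqref{eq:rep-F} and \eqref{eq:rep-Q} hold. The functions $\xi(y)$, $\log c(y)$ and $\alpha_y(v)$, $v\ge1$, are Lipschitz in $y$ with a common constant $\Lambda$, and $\sup_{y}|\tilde\alpha_y(v)|\to0$ as $v\to\infty$.
\end{assumption}

The last assumption makes the weights concentrate near $x$.

\begin{assumption}[Leaf diameter]\label{ass:diam}
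  For some $C>0$, the quantity $\diam(\mathcal L_b)=\sup_{y\in\mathcal L_b}\|y-x\|_2$ satisfies $\E[\diam(\mathcal L_b)]=O(s^{-C})$.
\end{assumption}

The target for the scale parameter is $\xi(x)q_n(x)$, which tends to infinity, so we measure the scale in units of $q_n(x)$. Let $K\subset(0,\infty)^2$ be any compact set with $(\xi(x),\xi(x))$ in its interior, and put
\[
  \Theta_n=\{(a\,q_n(x),\xi):(a,\xi)\in K\}.
\]
The continuous function $L_n$ attains its minimum on $\Theta_n$. Minimizers are always chosen measurably, for instance as the lexicographically smallest one.

\begin{theorem}[Consistency of $\hat\theta(x)$]\label{thm:main}
  Suppose that Assumptions~\ref{ass:doa}--\ref{ass:diam} hold, with $k=n^{\beta_k}$ and $s=\lfloor n^{\beta_s}\rfloor$ for constants $0<\beta_s<\beta_k<1$. Then there is a sequence $\hat\theta(x)=(\hat\sigma(x),\hat\xi(x))$ that solves~\eqref{eq:foc} with probability tending to one and satisfies
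  \begin{equation}\label{eq:consistency}
    \hat\xi(x)\pto\xi(x),\qquad \frac{\hat\sigma(x)}{\xi(x)Q_x(\tau_n)}\pto1.
  \end{equation}
  In fact, every sequence of minimizers of $L_n$ over $\Theta_n$ has these properties.
\end{theorem}

\begin{remark}
  We comment on the scope of the theorem.
  \begin{itemize}
    \item[(i)] Without its last sentence, this is Theorem~1 of \citet{gnecco2024}. The last sentence adds that the consistent solution maximizes the likelihood over an arbitrarily large compact set of rescaled parameters.
    \item[(ii)] The proof does not use the density of $X$. It uses the rates of $k$ and $s$ only through $k/n\to0$, $s/k\to0$ and $s^{-C}\log(n/k)\to0$.
    \item[(iii)] The proof also applies to some models that violate Assumption~\ref{ass:lipschitz}; see Example~\ref{ex:step} in Appendix~\ref{app:other}.
  \end{itemize}
\end{remark}

The same argument gives Corollary~1 of \citet{gnecco2024}, on their forest version of the estimator of \citet{hill1975}.

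\begin{cor}\label{cor:hill}
  Under the assumptions of Theorem~\ref{thm:main},
  \[
    \hat\xi_H(x):=\frac nk\sum_{i=1}^n w_i\log\big(1+Z_i/\hat q_n(x)\big)\pto\xi(x).
  \]
\end{cor}

\subsection{Penalized Log-Likelihood}

The penalized ERF shrinks the shape towards a preliminary value $\bar\xi_n$, which may depend on the data. For $\lambda_n\ge0$, its objective is
\begin{equation}\label{eq:pen}
  \frac nkL_n(\theta)+\lambda_n(\xi-\bar\xi_n)^2.
\end{equation}
The penalized first order conditions are~\eqref{eq:foc} with $2\lambda_n\xi^2(\xi-\bar\xi_n)/N_n$ added to the right-hand side of the first equation. The next result contains Theorem~2 of \citet{gnecco2024}.

\begin{theorem}[Consistency of the penalized estimator]\label{thm:pen}
  In the setting of Theorem~\ref{thm:main}, let $\lambda_n\to0$ and let $\bar\xi_n$ be bounded in probability. Then every sequence of minimizers of~\eqref{eq:pen} over $\Theta_n$ satisfies~\eqref{eq:consistency} and, with probability tending to one, solves the penalized first order conditions.
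\end{theorem}

\appendix

\section{Proofs}\label{app:proofs}

We write $\xi_0=\xi(x)$ and $\vartheta_0=(\xi_0,\xi_0)$. Let $Z$ have the GPD with parameter $\vartheta_0$, so that $\P(Z>z)=(1+z)^{-1/\xi_0}$. For $t\ge0$, define
\begin{align}
  H_n(t)&=\frac nk\sum_{i=1}^n w_i\log\big(1+tZ_i/q_n(x)\big),\notag\\
  H(t)&=\E[\log(1+tZ)]=\int_0^\infty\frac{t}{1+tz}\,(1+z)^{-1/\xi_0}\dd z.\label{eq:H}
\end{align}
The function $H$ is finite and continuous. Proposition~\ref{prop:lln} in Appendix~\ref{app:main} shows that $N_n\pto1$ and that $H_n\to H$ in probability, uniformly on bounded intervals. The two theorems and the corollary are deduced from this fact alone.

\subsection{Random forests}

Let $X_n^*$ be a random point that, given the data and the forest, equals $X_i$ with probability $w_i$. Each tree puts all its weight on $\mathcal L_b$, so Assumption~\ref{ass:diam} gives
\begin{equation}\label{eq:local}
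  \E\|X_n^*-x\|_2\le\E[\diam(\mathcal L_b)]=O(s^{-C}).
\end{equation}
The following facts are standard for honest forests \citep{wager2018}. We prove the variance bound with the blocking device of \citet{hoeffding1963}.

\begin{lemma}[Mean and variance of a forest]\label{lem:forest}
  Let $g\ge0$ be measurable, and put $T=\sum_i w_i\,g(X_i,Y_i)$ and $\bar g(y)=\int g(y,u)\dd F_y(u)$. Then $\E[T]=\E[\bar g(X_n^*)]$. If $g\le1$, then $\V[T]\le(2s/n)\,\E[T]$.
\end{lemma}

\begin{proof}
  The weight $w_{i,b}$ does not involve $Y_i$: this is honesty if $i\in\mathcal I_b$, and otherwise the weight is zero. Integrating out $Y_i$ gives $\E[w_i\,g(X_i,Y_i)]=\E[w_i\,\bar g(X_i)]$, and we sum over $i$.

  If $g\le1$, the variables $T_b=\sum_iw_{i,b}\,g(X_i,Y_i)$ lie in $[0,1]$ and have common mean $\E[T]$, so $\V[T_b]\le\E[T]$. Let $m=\lfloor n/s\rfloor\ge n/(2s)$. For disjoint subsets $b_1,\dots,b_m$ the trees are independent, and $(T_{b_1}+\dots+T_{b_m})/m$ has variance at most $\E[T]/m$. Averaging this variable over all choices of disjoint $b_1,\dots,b_m$ gives $T$, because every subset occurs equally often. The variance is convex, so $\V[T]\le\E[T]/m$.
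\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
  For $\vartheta=(a,\xi)\in K$, let
  \begin{align*}
    M_n(\vartheta)&=\frac nkL_n\big(a\,q_n(x),\xi\big)-N_n\log q_n(x)=N_n\log a+\Big(1+\frac1\xi\Big)H_n(\xi/a),\\
    M(\vartheta)&=\E[\ell_\vartheta(Z)]=\log a+\Big(1+\frac1\xi\Big)H(\xi/a).
  \end{align*}
  Since $\log a$, $1/\xi$ and $\xi/a$ are bounded on $K$, Proposition~\ref{prop:lln} gives $\sup_K|M_n-M|\pto0$. If $\hat\theta(x)$ minimizes $L_n$ over $\Theta_n$, then $\hat\vartheta=(\hat\sigma(x)/q_n(x),\hat\xi(x))$ minimizes $M_n$ over $K$, and hence
  \[
    M(\hat\vartheta)-M(\vartheta_0)\le2\sup_K|M_n-M|\pto0.
  \]
  For $\vartheta\ne\vartheta_0$, the functions $e^{-\ell_\vartheta}$ and $e^{-\ell_{\vartheta_0}}$ are different positive densities on $(0,\infty)$, so the strict form of Jensen's inequality yields
  \[
    M(\vartheta)-M(\vartheta_0)>-\log\E\big[e^{\ell_{\vartheta_0}(Z)-\ell_\vartheta(Z)}\big]=0.
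  \]
  As $M$ is continuous and $K$ is compact, this difference is bounded away from zero on $K$ outside any neighborhood of $\vartheta_0$. Therefore $\hat\vartheta\pto\vartheta_0$, which is~\eqref{eq:consistency}.

  In particular, with probability tending to one, $N_n>0$ and $\hat\theta(x)$ is an interior point of $\Theta_n$, where the gradient of $L_n$ must vanish. In the coordinates $(t,\xi)$ with $t=\xi/\sigma$, we have $(n/k)L_n=N_n\{\log(\xi/t)+(1+1/\xi)\sum_i\tilde w_i\log(1+tZ_i)\}$. Its derivatives in $\xi$ and $t$ are
  \begin{equation}\label{eq:grad}
    \frac{N_n}{\xi^2}\Big\{\xi-\sum_{i=1}^n\tilde w_i\log(1+tZ_i)\Big\}
    \quad\text{and}\quad
    \frac{N_n}{t\xi}\Big\{1-(1+\xi)\sum_{i=1}^n\frac{\tilde w_i}{1+tZ_i}\Big\},
  \end{equation}
  and they vanish exactly when~\eqref{eq:foc} holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pen}}

\begin{proof}
  The penalty tends to zero in probability, uniformly on $K$. The preceding proof thus applies with $M_n(\vartheta)+\lambda_n(\xi-\bar\xi_n)^2$ in place of $M_n(\vartheta)$. The first derivative in~\eqref{eq:grad} gains the term $2\lambda_n(\xi-\bar\xi_n)$, which gives the penalized conditions.
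\end{proof}

\subsection{Proof of Corollary~\ref{cor:hill}}

\begin{proof}
  We have $\hat\xi_H(x)=H_n(q_n(x)/\hat q_n(x))$, and $q_n(x)/\hat q_n(x)\pto1$. By Proposition~\ref{prop:lln} and~\eqref{eq:H}, the limit in probability is $H(1)=\xi_0$.
\end{proof}

\subsection{Main result}\label{app:main}

\begin{proposition}[Law of large numbers for the exceedances]\label{prop:lln}
  Under the assumptions of Theorem~\ref{thm:main}, for every $t_0>0$,
  \[
    N_n\pto1,\qquad\sup_{0\le t\le t_0}|H_n(t)-H(t)|\pto0.
  \]
\end{proposition}

\begin{proof}
  Write $q_{n,i}=q_n(X_i)$ and, for $z\ge1/2$,
  \[
    S_n(z)=\frac nk\sum_{i=1}^nw_i\1\{Y_i>z\,q_{n,i}\},\qquad
    p_n(y,z)=\frac nk\big\{1-F_y(z\,q_n(y))\big\}.
  \]

  \emph{Step 1: counting.} By Lemma~\ref{lem:tails}(b) below, $p_n(y,z)=z^{-1/\xi(y)+o(1)}$, where the $o(1)$ is uniform in $y$ and $z$. The function $1/\xi(\cdot)$ is continuous and bounded, and $X_n^*\pto x$ by~\eqref{eq:local}. For fixed $z$, Lemma~\ref{lem:forest} and bounded convergence therefore give
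  \[
    \E[S_n(z)]=\E[p_n(X_n^*,z)]\to z^{-1/\xi_0},\qquad
    \V[S_n(z)]\le\frac{2s}{k}\,\E[S_n(z)]\to0.
  \]
  Consequently,
  \begin{equation}\label{eq:D}
    D_n(z):=\E\big|S_n(z)-z^{-1/\xi_0}\big|\to0,\qquad z\ge1/2.
  \end{equation}
  Let $\rho=1/(2\max_y\xi(y))$. For large $n$, we have $p_n(y,z)\le z^{-\rho}$ for all $y\in\XX$ and $z\ge1$, and hence $D_n(z)\le2z^{-\rho}$ for all $z\ge1$.

  \emph{Step 2: integrating.} Let $W_i=(Y_i/q_{n,i}-1)_+$ be the relative exceedance over the true threshold. Since $\log(1+tW_i)=\int_0^{W_i}t/(1+tz)\dd z$,
  \[
    H_n^\circ(t):=\frac nk\sum_{i=1}^nw_i\log(1+tW_i)=\int_0^\infty\frac{t}{1+tz}\,S_n(1+z)\dd z.
  \]
  We subtract~\eqref{eq:H} and use that $t/(1+tz)$ increases in $t$. By Step~1 and dominated convergence,
  \begin{equation}\label{eq:oracle}
    \E\Big[\sup_{0\le t\le t_0}|H_n^\circ(t)-H(t)|\Big]\le\int_0^\infty\frac{t_0}{1+t_0z}\,D_n(1+z)\dd z\to0.
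  \end{equation}

  \emph{Step 3: inserting the estimated threshold.} Fix $\delta\in(0,1/2]$. On the event $\{\eta_n\le\delta\}$, whose probability tends to one,
  \[
    S_n(1+\delta)\le N_n\le S_n(1-\delta).
  \]
  By~\eqref{eq:D}, the bounds converge in probability to $(1\pm\delta)^{-1/\xi_0}$. As $\delta$ is arbitrary, $N_n\pto1$.

  It remains to compare $H_n$ with $H_n^\circ$. Multiplying $u\ge0$ by $r>0$ changes $\log(1+u)$ by at most $|\log r|$. Moreover, $u\mapsto\log(1+tu)$ is $t$-Lipschitz on $[0,\infty)$, and $|Z_i/q_{n,i}-W_i|\le\eta_n$. Passing from $Z_i/q_n(x)$ to $Z_i/q_{n,i}$ and then to $W_i$, we obtain
  \[
    \big|\log\big(1+tZ_i/q_n(x)\big)-\log(1+tW_i)\big|\le\Big|\log\frac{q_{n,i}}{q_n(x)}\Big|+t\eta_n.
  \]
  On the event $\{\eta_n\le1/2\}$, the left-hand side vanishes unless $Y_i>q_{n,i}/2$. On this event, therefore,
  \[
    \sup_{0\le t\le t_0}|H_n(t)-H_n^\circ(t)|\le
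    \frac nk\sum_{i=1}^nw_i\1\{Y_i>q_{n,i}/2\}\Big|\log\frac{q_{n,i}}{q_n(x)}\Big|+t_0\,\eta_nS_n(1/2).
  \]
  The last term tends to zero in probability by Assumption~\ref{ass:threshold} and~\eqref{eq:D}. The first term on the right does not involve $\hat q_n$. By Lemma~\ref{lem:forest}, its unconditional mean is
  \[
    \E\Big[p_n(X_n^*,1/2)\,\Big|\log\frac{q_n(X_n^*)}{q_n(x)}\Big|\Big]=O\big(s^{-C}\log(n/k)\big)\to0,
  \]
  where we used the uniform boundedness of $p_n(\cdot,1/2)$, Lemma~\ref{lem:tails}(a) and~\eqref{eq:local}. Markov's inequality and~\eqref{eq:oracle} complete the proof.
\end{proof}

\subsection{Other results}\label{app:other}

The last lemma reads off two consequences of the Karamata representations. These calculations, and the bound for rescaling a logarithm in Step~3, also appear in similar form in \citet[Appendix~A.6]{gnecco2024}.

\begin{lemma}[Thresholds and tails]\label{lem:tails}
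  Suppose that Assumptions~\ref{ass:doa} and~\ref{ass:lipschitz} hold and $k/n\to0$. There are a constant $A$ and a sequence $\varepsilon_n\to0$ such that, for all large $n$, all $y\in\XX$ and all $z\ge1/2$,
  \begin{itemize}
    \item[(a)] $|\log q_n(y)-\log q_n(x)|\le A\log(n/k)\,\|y-x\|_2$;
    \item[(b)] $p_n(y,z)=z^{-1/\xi(y)+r}$ for some $r=r_n(y,z)$ with $|r|\le\varepsilon_n$.
  \end{itemize}
\end{lemma}

\begin{proof}
  By~\eqref{eq:rep-Q}, the function $y\mapsto\log Q_y(1-1/u)$ is Lipschitz with constant $\Lambda(1+2\log u)$. Taking $u=n/k$ gives (a).

  For any $R>0$, the sets $\{y:Q_y(1-1/u)>R\}$ are thus open in $\XX$, and they increase to $\XX$ as $u\to\infty$. By compactness one of them equals $\XX$, so $u_n:=\min_yq_n(y)\to\infty$. Since $1-F_y(q_n(y))=k/n$, representation~\eqref{eq:rep-F} gives, once $u_n>2$,
  \[
    p_n(y,z)=z^{-1/\xi(y)}\exp\int_{q_n(y)}^{z\,q_n(y)}\frac{\tilde\alpha_y(v)}{v}\dd v.
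  \]
  The integral is at most $\varepsilon_n|\log z|$ in absolute value, where $\varepsilon_n=\sup\{|\tilde\alpha_y(v)|:y\in\XX,\ v\ge u_n/2\}\to0$. This proves (b).
\end{proof}

Apart from this lemma, Assumptions~\ref{ass:doa} and~\ref{ass:lipschitz} were used only to ensure that $\xi(\cdot)$ is continuous and positive and that $q_n>0$ for large $n$. The two conclusions of the lemma can also be checked directly.

\begin{example}\label{ex:step}
  In Example~1 of \citet{gnecco2024}, the response at $X=y$ is $1+\1\{y_1>0\}$ times a Student variable with four degrees of freedom, so that $\xi\equiv1/4$. The jump in scale is excluded by Assumption~\ref{ass:lipschitz}. However, (a) holds whenever $x_1\ne0$, because $|\log q_n(y)-\log q_n(x)|\le(\log2)\|y-x\|_2/|x_1|$. Part (b) holds because the Student density $f$ and distribution function $F$ satisfy $vf(v)/\{1-F(v)\}\to4$ as $v\to\infty$. Given Assumptions~\ref{ass:threshold} and~\ref{ass:diam}, both theorems and the corollary therefore remain valid in this model at every $x$ with $x_1\ne0$.
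\end{example}

\begin{thebibliography}{99}

\bibitem[Athey et~al.(2019)]{athey2019}
S.~Athey, J.~Tibshirani, and S.~Wager.
Generalized random forests.
\emph{Ann. Statist.}, 47:1148--1178, 2019.

\bibitem[Balkema and de~Haan(1974)]{balkema1974}
A.~A. Balkema and L.~de~Haan.
Residual life time at great age.
\emph{Ann. Probab.}, 2:792--804, 1974.

\bibitem[Bladt and Lemvig(2026)]{bladt2026}
M.~Bladt and R.~F. Lemvig.
Consistency of honest decision trees and random forests.
arXiv:2601.14991, 2026.

\bibitem[Dombry(2015)]{dombry2015}
C.~Dombry.
Existence and consistency of the maximum likelihood estimators for the extreme value index within the block maxima framework.
\emph{Bernoulli}, 21:420--436, 2015.

\bibitem[Dombry et~al.(2023)]{dombry2023}
C.~Dombry, S.~A. Padoan, and S.~Rizzelli.
Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional peaks-over-threshold method.
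arXiv:2310.06720, 2023.

\bibitem[Gnecco et~al.(2022)]{gnecco2022}
N.~Gnecco, E.~M. Terefe, and S.~Engelke.
Extremal random forests.
First preprint version, arXiv:2201.12865v1, 2022.

\bibitem[Gnecco et~al.(2024)]{gnecco2024}
N.~Gnecco, E.~M. Terefe, and S.~Engelke.
Extremal random forests.
\emph{J. Amer. Statist. Assoc.}, 119:3059--3072, 2024.

\bibitem[Hill(1975)]{hill1975}
B.~M. Hill.
A simple general approach to inference about the tail of a distribution.
\emph{Ann. Statist.}, 3:1163--1174, 1975.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Martig and H\"usler(2015)]{martig2015}
L.~Martig and J.~H\"usler.
On consistency of the likelihood moment estimators for a linear process with regularly varying innovations.
arXiv:1507.03429, 2015.

\bibitem[Meinshausen(2006)]{mein2006}
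N.~Meinshausen.
Quantile regression forests.
\emph{J. Mach. Learn. Res.}, 7:983--999, 2006.

\bibitem[Pickands(1975)]{pickands1975}
J.~Pickands.
Statistical inference using extreme order statistics.
\emph{Ann. Statist.}, 3:119--131, 1975.

\bibitem[Resnick and St\u{a}ric\u{a}(1998)]{resnick1998}
S.~Resnick and C.~St\u{a}ric\u{a}.
Tail index estimation for dependent data.
\emph{Ann. Appl. Probab.}, 8:1156--1183, 1998.

\bibitem[Vidagbandji et~al.(2026)]{vidagbandji2026}
L.~M. Vidagbandji, A.~Berred, C.~Bertelle, and L.~Amanton.
Existence and consistency of weighted maximum likelihood estimator for extreme quantile regression.
arXiv:2610.07344, 2026.

\bibitem[Wager and Athey(2018)]{wager2018}
S.~Wager and S.~Athey.
Estimation and inference of heterogeneous treatment effects using random forests.
\emph{J. Amer. Statist. Assoc.}, 113:1228--1242, 2018.

\bibitem[Wald(1949)]{wald1949}
A.~Wald.
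Note on the consistency of the maximum likelihood estimate.
\emph{Ann. Math. Statist.}, 20:595--601, 1949.

\bibitem[Zhou(2009)]{zhou2009}
C.~Zhou.
Existence and consistency of the maximum likelihood estimator for the extreme value index.
\emph{J. Multivariate Anal.}, 100:794--815, 2009.

\end{thebibliography}

\end{document}
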